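# Minimax regret of trust-aware multi-armed bandits with change points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the trust-aware multi-armed bandit (MAB) of Cai and Zhang (2024), a human follows each recommendation with a probability that tracks the share of past recommendations lying in her hidden trust set. With $K$ arms and a long horizon $H$, their algorithm attains the classical regret $\widetilde O(\sqrt{KH})$. In the classical MAB, this rate survives any fixed number of abrupt changes in the environment. We show that in the trust-aware MAB it does not survive even one. If the rewards and the trust set may change $S\ge1$ times, then for every $K\ge3$ and every horizon the minimax regret is, up to logarithmic factors,
$$\min\big\{H,\ \sqrt K\,(SH)^{3/5}+KS^{3/2}\sqrt H\big\}.$$
In particular, a single change raises the exponent of $H$ from $1/2$ to $3/5$. Moreover, any policy that keeps the square-root rate on stationary instances suffers regret $\widetilde\Omega(\sqrt K H^{2/3})$ on some instance with one change.

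**Keywords:** multi-armed bandit, human trust, change points, regret lower bound, minimax optimality

## 1 Introduction

Many learning systems act only through people. A robot advises its operator, or a navigation service advises a driver, and the advice matters only if it is taken. Whether it is taken depends on trust, which is itself shaped by earlier advice (Chen et al., 2020; Guo and Yang, 2021).

Cai and Zhang (2024) captured this loop in a bandit model. A *policy-maker* recommends arms to an *implementer*, whose trust rises when the recommended arm lies in her private *trust set* and falls otherwise. She complies with probability equal to her trust. Their algorithm learns the trust set once and then stays inside it, achieving regret $O(\sqrt{KH\log H}+K^4\log^2H)$. Over a long horizon, trust therefore costs only a lower-order term.

This guarantee tolerates a fallback behavior that varies over time, but it needs the rewards and the trust set to stay fixed. In applications both can move. A road is repaired, for example, and a driver who used to dislike it comes to accept it. For ordinary bandits such events are cheap, since $S$ changes can be tracked with regret $\widetilde O(\sqrt{KSH})$ (Auer et al., 2002).

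With trust, there is an obstacle. To find out that an arm has become acceptable, the policy-maker must recommend it. Each unsuccessful attempt stays in the implementer's memory and causes refusals from then on. Those refusals are also the noise against which the next attempt must be read. This raises the following question.

> *Can the square-root regret of trust-aware bandits be extended to environments that change, and if not, what is the best possible rate?*

### 1.1 Contributions

The extension is impossible, and we determine the rate that replaces it. The table omits logarithmic factors and the trivial cap $H$.

| Setting | Regret | Reference |
|---|---|---|
| Full compliance, $S$ changes | $O(\sqrt{KSH})$ | Auer et al. (2002) |
| Trust-aware, no change | $O(\sqrt{KH}+K^4)$ | Cai and Zhang (2024) |
| Trust-aware, $S$ changes of the trust set only | $\Theta(KS^{3/2}\sqrt H)$ | Theorem 4 |
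| Trust-aware, $S$ changes | $\Theta(\sqrt K(SH)^{3/5}+KS^{3/2}\sqrt H)$ | Theorem 4 |

Our lower bounds hold for all policies and lose no logarithmic factor. The instance behind the exponent $3/5$ is benign: at one moment, one arm improves slightly and joins the trust set. We also prove a trade-off. Stationary regret $B$ forces regret of order $K^{5/6}HB^{-2/3}$ under one change.

A single algorithm matches these bounds up to logarithmic factors. It is given an upper bound on the number of changes, but not their times, the trust sets, the trust level or the implementer's own policy.

### 1.2 Related work

**Trust and noncompliance.** The closest work is Cai and Zhang (2024), whose model and trust update we adopt. They test an arm by comparing compliance frequencies in two consecutive stretches of time, and our probes refine that idea. Other models of noncompliance appear in Della Penna et al. (2016), Kallus (2018) and Ngo et al. (2021). Chakraborty and Chen (2024) study non-stationary bandits in which agents are paid to explore. We know of no earlier regret bound for a trust set that changes.

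**Non-stationary bandits.** The rate $\widetilde O(\sqrt{K(S+1)H})$ is attainable even when $S$ is unknown (Auer et al., 2019; Wei and Luo, 2021). Garivier and Moulines (2008) showed that stationary regret $B$ forces regret $\Omega(H/B)$ under changes; see Zhang (2026) for a recent inequality of this kind. Their trade-off balances at $\sqrt H$. We borrow their device of improving an arm during one poorly explored window. Jia et al. (2023) obtain the exponent $3/5$ for smoothly drifting rewards, where it comes from a number of reversals that grows with $H$.

**Techniques.** Our change of measure stops a Hellinger process, a classical method (Jacod and Shiryaev, 2003). The algorithm uses inverse-gap sampling (Abe and Long, 1999) and the low-discrepancy schedules of Tijdeman (1980). It detects reward changes by intersecting confidence intervals, as in Shekhar and Ramdas (2024).

### 1.3 Notation

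We write $[K]=\{1,\dots,K\}$, $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. Logarithms are natural, and an *interval* is a set of consecutive rounds. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. A tilde on $O$, $\Omega$ or $\Theta$ also hides logarithmic factors.

### 1.4 Organization

Section 2 sets up the model. Section 3 states the lower bounds, the algorithm and the minimax rate, and Section 4 outlines the arguments. Section 5 lists open questions. Complete proofs are in the appendices.

## 2 Problem formulation

**Trust-aware bandit with change points.** Let $K\ge3$ and $H\ge2$. For each round $h\in[H]$, an instance fixes in advance a trust set $\mathcal T_h\subseteq[K]$ and the law of a reward vector $R_h\in[0,1]^K$. The vector $R_h$ is drawn independently of the past and of the choices made in round $h$. Put $r_h(a)=\mathbb E[R_h(a)]$ and $r_h^\star=\max_a r_h(a)$. A *change* occurs at round $h\ge2$ if the trust set or the reward law differs from that of round $h-1$.

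**Decision implementation deviation.** In round $h$ the policy-maker recommends an arm $a_h$. Given the past and $a_h$, the implementer draws $\chi_h\sim\mathsf{Bern}(t_h)$. The pulled arm $a_h^{\mathsf{ac}}$ equals $a_h$ if $\chi_h=1$, and is chosen by her unknown own policy otherwise. The policy-maker observes $\chi_h$, $a_h^{\mathsf{ac}}$ and $R_h(a_h^{\mathsf{ac}})$. A policy $\pi$ maps the *transcript* of past recommendations and observations to a distribution for the next recommendation.

**Trust update mechanism.** The trust level is $t_h=\alpha_h/(\alpha_h+\beta_h)$, where
$$\alpha_h=1+\sum_{i<h}\mathbb 1\{a_i\in\mathcal T_i\},\qquad \beta_h=1+\sum_{i<h}\mathbb 1\{a_i\notin\mathcal T_i\}.$$
Thus $1-t_h=\beta_h/(h+1)$. We call $\beta_h$ the *distrust*. The consistency assumption of Cai and Zhang is imposed in every round.

**Assumption 1.** For every $h$, some $a\in\mathcal T_h$ satisfies $r_h(a)=r_h^\star$.

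Let $\Pi_S$ be the class of instances that satisfy Assumption 1 and have at most $S$ changes. The class $\Pi_0$ is the original model. Let $\Pi_S^{\circ}\subseteq\Pi_S$ consist of the instances whose reward law never changes.

**Goal.** The policy-maker seeks to minimize the regret on the unknown instance $\nu$,
$$\mathsf{Reg}(\pi,\nu)=\mathbb E\Big[\sum_{h=1}^H\big(r_h^\star-r_h(a_h^{\mathsf{ac}})\big)\Big].$$
A policy-maker who knew $\nu$ could always recommend a trusted optimal arm, with regret at most $\log(H+1)$. The bounds below therefore measure the cost of learning.

## 3 Main results

### 3.1 Failure of the square-root rate

Our first result says that doing well with few changes forces a policy to do badly with one more. It is proved in Appendix A.

**Theorem 1.** *Let $q\ge1$ be an integer, and let $K^2q^3\le B\le2^{-15}H$. If $\mathsf{Reg}(\pi,\nu)\le B$ for all $\nu\in\Pi_{2q-2}$, then some $\nu'\in\Pi_{2q-1}$ satisfies*
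$$\mathsf{Reg}(\pi,\nu')\gtrsim qK^{5/6}HB^{-2/3}.$$

Take $q=1$ and $H$ large compared with $K$. Balancing the two regrets shows that every policy has regret $\Omega(\sqrt KH^{3/5})$ on some instance with at most one change. Taking instead $B\asymp\sqrt{KH\log H}$ shows that *any* policy with the guarantee of Cai and Zhang has regret $\Omega(\sqrt KH^{2/3}\log^{-1/3}H)$ on such an instance.

The second result, proved in Appendix B, needs no change in the rewards.

**Theorem 2.** *For every $S\ge1$ and every policy $\pi$, some $\nu\in\Pi_S^\circ$ satisfies*
$$\mathsf{Reg}(\pi,\nu)\gtrsim H\wedge KS^{3/2}\sqrt H.$$

### 3.2 Trust-aware tracking algorithm

The algorithm receives $S\ge1$ and a budget $B$ such that
$$KS^{3/2}\sqrt H\,L^2\le B\le H,\qquad\text{where } L=4\log H.\tag{1}$$
Its parameters are
$$\rho=\frac BH,\quad \bar B=10^6B,\quad \Gamma=16(H\bar BL)^{1/3},\quad U=\lceil K^{2/3}\Gamma\rceil,\quad W=\lceil\rho^{-2/3}U\rceil.$$
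Here $\rho$ is an exploration rate and $\bar B$ will bound the distrust. Finding one trusted arm takes about $U$ rounds, and auditing all arms at rate $\rho$ takes about $W$ rounds. We have not optimized constants. The algorithm runs in *epochs* and uses four components.

**Blocks.** By Tijdeman (1980), for each distribution $p$ on $[K]$ there is a sequence of arms $x_1,x_2,\dots$ with
$$\big|\#\{i\le n:x_i=a\}-np(a)\big|\le1\quad\text{for all } n \text{ and } a.\tag{2}$$
Fix one such sequence for each $p$. A *$(p,n)$-block* recommends $x_1,\dots,x_n$.

**Probes.** The observable $Z_h=(h+1)(1-\chi_h)$ has conditional mean $\beta_h$. Put $m(n)=\lceil(\Gamma^3/n)^{1/2}\rceil$. For $\mathcal C\subseteq[K]$, the routine $\mathsf{Probe}(\mathcal C,p,n)$ plays two $(p,n)$-blocks, then a *burst* that recommends each arm of $\mathcal C$ exactly $m(n)$ times, and then a third $(p,n)$-block. It returns an integer nearest to
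$$\big(Z^{(3)}-2Z^{(2)}+Z^{(1)}\big)/m(n),$$
where $Z^{(i)}$ is the average of $Z_h$ over the $i$-th block. This estimates the number of untrusted arms in $\mathcal C$.

**Confidence intervals.** For an interval $I$, let $c_I(a)$ count the rounds of $I$ with $a_h=a$ and $\chi_h=1$, and let $\hat r_I(a)$ be their average reward. Let $\ell(a)$ be the largest of $0$ and the values $\hat r_I(a)-\sqrt{L/c_I(a)}$. Let $u(a)$ be the smallest of $1$ and the values $\hat r_I(a)+\sqrt{L/c_I(a)}$. In both cases $I$ ranges over the elapsed intervals of the current epoch with $c_I(a)\ge1$.

**Sampling distributions.** Given a nonempty *working set* $\mathcal A$, let $b$ maximize $\ell$ over $\mathcal A$. Put $g(a)=(\ell(b)-u(a))_+$ for $a\in\mathcal A$, and $g(a)=1$ for $a\notin\mathcal A$. The distribution $p[\mathcal A]$ gives each $a\ne b$ the mass
$$\frac{\rho}{K(\rho+g(a))}.$$
The remaining mass, which is at least $1/K$, goes to $b$.

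---

**Algorithm 1** (one epoch; $\mathsf{Unif}$ is uniform on $[K]$)

1. *Screening.* Play a $(\mathsf{Unif},U)$-block. Set $\mathcal G=\{a:u(a)\ge\max_{a'}\ell(a')\}$.
2. *Anchor search.* While $|\mathcal G|>1$, choose $\mathcal C\subset\mathcal G$ of size $\lfloor|\mathcal G|/2\rfloor$ and run $\mathsf{Probe}(\mathcal C,\mathsf{Unif},\lceil|\mathcal G|^{2/3}\Gamma\rceil)$. Replace $\mathcal G$ by $\mathcal C$ if the output is less than $|\mathcal C|$, and by $\mathcal G\setminus\mathcal C$ otherwise. Call the last remaining arm $a_0$.
3. *Trust set identification.* The working set is $\{a_0\}$. For each $k\ne a_0$, run $\mathsf{Probe}(\{k\},p[\{a_0\}],U)$. Let $\widehat{\mathcal T}$ consist of $a_0$ and the arms with output $0$.
4. *Exploitation with audits.* The working set is $\widehat{\mathcal T}$. In period $j=0,1,\dots$, compute $p=p[\widehat{\mathcal T}]$ and $n_j=W\wedge 2^{\lfloor j/(S+1)\rfloor}S^2U$. Then run $\mathsf{Probe}(\widehat{\mathcal T},p,n_j)$ and $\mathsf{Probe}([K]\setminus\widehat{\mathcal T},p,n_j)$.

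---

**Restarts.** A round is *safe* if it belongs to a block of Stage 3 or 4 and recommends an arm of the working set. All other rounds are *risky*. Let $Q_h$ count the risky rounds among $1,\dots,h$, across all epochs. For $h\ge U$, let $\bar Z_h$ be the average of $Z_{h-U+1},\dots,Z_h$. The $e$-th epoch ends after round $h$ if one of the following alarms sounds.

- **(A1)** Some arm has $\ell(a)>u(a)$.
- **(A2)** $h\ge U$ and $\bar Z_h>Q_h+4eU$.
- **(A3)** Round $h$ completes a period whose pair of outputs is not $(0,K-|\widehat{\mathcal T}|)$.

One further restart is forced after round $H_0=\lceil2\bar B\rceil$, because earlier rounds may yield too few reward samples.

### 3.3 Minimax optimal regret

The guarantee of the algorithm is proved in Appendix C.

**Theorem 3.** *Under (1), for every $0\le s\le S$ and $\nu\in\Pi_s$, the policy $\pi$ of Algorithm 1 satisfies*
$$\mathsf{Reg}(\pi,\nu)\lesssim B+sK^{5/6}H(L/B)^{2/3}.$$
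*The second term can be dropped if the reward law never changes, or if the trust set never changes.*

Combining the three theorems gives the minimax rate; see Appendix D.

**Theorem 4.** *Let $K\ge3$, $S\ge1$ and $H\ge2$. Put $F_1=KS^{3/2}\sqrt H$ and $F_2=\sqrt K(SH)^{3/5}$. Then*
$$H\wedge(F_1+F_2)\ \lesssim\ \inf_\pi\sup_{\nu\in\Pi_S}\mathsf{Reg}(\pi,\nu)\ \lesssim\ H\wedge\big(F_1\log^2H+F_2\log^{2/5}H\big).$$
*The same bounds hold for $\Pi_S^\circ$ with the terms involving $F_2$ removed.*

Three consequences deserve mention.

*(1) Trust changes the exponent.* For fixed $K$ and $S$, the minimax regret is $\widetilde\Theta(H^{3/5})$. If only the rewards change, or only the trust set changes, regret $\widetilde O(\sqrt H)$ remains attainable. The larger exponent needs both to move.

*(2) Changes compound.* The term $F_1$ is superlinear in $S$, and it dominates when $H\le K^5S^9$. Linear regret is unavoidable once $S\ge(H/K^2)^{1/3}$. Under full compliance, nearly $H/K$ changes can be tolerated.

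*(3) No policy is optimal for both $S=0$ and $S=1$.* Let $H$ be large and $K\sqrt HL^2\le B\le\sqrt KH^{3/5}$. Among policies with stationary regret $O(B)$, the best worst-case regret under one change is $\widetilde\Theta(K^{5/6}HB^{-2/3})$, by Theorems 1 and 3.

**Remark 1.** Our hard instances have tied optimal arms, but the lower bound for $\Pi_S$ does not depend on this. The regret of a fixed policy is continuous in the Bernoulli means. One can therefore raise the mean of one trusted optimal arm slightly in each stationary segment, which adds no change.

## 4 Analysis

This section is an informal guide to the proofs. Suppose that the own policy is poor, so that every refusal costs a constant. Then $\beta_h$ plays two roles: it governs the regret from refusals, and $h\beta_h$ is roughly the variance of the signal $Z_h$.

### 4.1 Regret lower bounds

**Hiding one change.** A policy with stationary regret $B$ makes $O(B)$ untrusted recommendations in the first half of the horizon. Divide a constant fraction of that half into $J$ windows. A typical untrusted arm is recommended $N\approx B/(JK)$ times in a typical window. If it becomes trusted, the refusal probability moves by $N/H$ from a level of about $B/H$. The information in the window's refusals is then about
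$$\frac HJ\cdot\frac{(N/H)^2}{B/H}=\frac{B}{J^3K^2},$$
which is small once $J\gg(B/K^2)^{1/3}$. The rewards cannot reveal an improvement of size $\gamma\ll N^{-1/2}$ either. The policy thus loses about $\gamma H/J\approx K^{5/6}HB^{-2/3}$.

A policy could keep $\beta_h$ far below $B$ in order to sharpen its signal. To cover this, the proof weights each recommendation by $\beta_h^{-1/2}$. On every path, the untrusted recommendations before round $h$ have total weight at most $2\sqrt{\beta_h}$.

**Compounding changes.** Let the trust set be a single arm that jumps to a random position. With current distrust $b$, locating it takes $n$ rounds, where $n^3\approx K^2H(b+n)$. Most of these rounds add to the distrust. Each jump therefore raises $\beta^{2/3}$ by about $(K^2H)^{1/3}$, and $S$ jumps give $\beta\approx KS^{3/2}\sqrt H$.

### 4.2 Regret upper bound for the proposed algorithm

**Controlling distrust.** The three blocks of a probe repeat the same sequence. Their unknown contribution to $\beta_h$ therefore cancels exactly in the second difference, leaving only the burst. Alarm (A2) limits unplanned distrust to $O(U)$ per epoch, so that $\beta_h\lesssim SU+\rho h$.

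**Controlling rewards.** Until (A1) sounds, one vector of means is consistent with all the data of the epoch, even if changes have occurred. We bound the regret against this vector and then correct for each stationary segment. The only expensive case is an optimal arm outside $\widehat{\mathcal T}$. The audits end that case within $O(W)$ rounds, at a cost of $O(\sqrt{KWL/\rho})$. This is the second term of Theorem 3.

## 5 Discussion

The classical regret rate of trust-aware bandits relies on the environment being fixed. With change points, the minimax rate has different exponents in $H$ and $S$, which we have identified up to logarithmic factors.

Some questions remain open. Our algorithm knows $S$. Adapting between $S=0$ and $S=1$ is impossible, but we do not know whether one policy can be near-optimal for all $S\ge1$. We have not matched the dependence on $K$ in Theorem 1 for budgets between $\sqrt{KH}$ and $K\sqrt H$. Finally, both lower bounds use an implementer who never forgets, and discounted trust may lead to different rates.

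## References

Abe, N. and Long, P. M. (1999). Associative reinforcement learning using linear probabilistic concepts. In *International Conference on Machine Learning*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77.

Auer, P., Gajane, P., and Ortner, R. (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. In *Conference on Learning Theory*.

Cai, C. and Zhang, J. (2024). Minimax-optimal trust-aware multi-armed bandits. arXiv:2410.03651.

Chakraborty, S. and Chen, L. (2024). Incentivized exploration of non-stationary stochastic bandits. arXiv:2403.10819.

Chen, M., Nikolaidis, S., Soh, H., Hsu, D., and Srinivasa, S. (2020). Trust-aware decision making for human-robot collaboration: Model learning and planning. *ACM Transactions on Human-Robot Interaction*, 9(2):1–23.

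Della Penna, N., Reid, M. D., and Balduzzi, D. (2016). Compliance-aware bandits. arXiv:1602.02852.

Freedman, D. A. (1975). On tail probabilities for martingales. *The Annals of Probability*, 3(1):100–118.

Garivier, A. and Moulines, E. (2008). On upper-confidence bound policies for non-stationary bandit problems. arXiv:0805.3415.

Guo, Y. and Yang, X. J. (2021). Modeling and predicting trust dynamics in human–robot teaming: A Bayesian inference approach. *International Journal of Social Robotics*, 13(8):1899–1909.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*. Springer, second edition.

Jia, S., Xie, Q., Kallus, N., and Frazier, P. I. (2023). Smooth non-stationary bandits. arXiv:2301.12366.

Kallus, N. (2018). Instrument-armed bandits. In *Algorithmic Learning Theory*.

Ngo, D., Stapleton, L., Syrgkanis, V., and Wu, Z. S. (2021). Incentivizing compliance with algorithmic instruments. arXiv:2107.10093.

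Shekhar, S. and Ramdas, A. (2024). Reducing sequential change detection to sequential estimation. In *International Conference on Machine Learning*.

Tijdeman, R. (1980). The chairman assignment problem. *Discrete Mathematics*, 32(3):323–330.

Wei, C.-Y. and Luo, H. (2021). Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. In *Conference on Learning Theory*.

Zhang, X. (2026). Variance-aware non-stationary bandits: All-budget regret bounds and adaptation costs. arXiv:2610.26116.

## Appendix A. Proof of Theorem 1

In this appendix and the next, arm $K$ always pays $0$ and the own policy always pulls it. The other arms are independent Bernoulli variables with means at least $1/2$. Every refusal then costs at least $1/2$. Put $h_1=\lfloor H/2\rfloor+1$. Since $\beta_h$ is nondecreasing,
$$\mathsf{Reg}(\pi,\nu)\ge\frac12\sum_{h=h_1}^H\frac{\mathbb E_\nu[\beta_h]}{h+1}\ge\frac18\,\mathbb E_\nu[\beta_{h_1}].\tag{3}$$

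Both lower bounds use the following lemma, whose instances need not satisfy Assumption 1.

**Lemma 1.** *Fix a policy, an arm $k<K$, a number $\gamma\in[0,1/2]$ and an interval $I$ starting at round $\tau$. Let $\nu$ and $\nu'$ agree up to the end of $I$, with one exception: throughout $I$, arm $k$ is untrusted with mean $1/2$ in $\nu$, and trusted with mean $1/2+\gamma$ in $\nu'$. Compute $\alpha_h$ and $\beta_h$ from the transcript using the trust sets of $\nu$, and put*
$$N_k=\sum_{h\in I}\mathbb 1\{a_h=k\},\qquad V_k=\sum_{h\in I}\frac{\mathbb 1\{a_h=k\}}{\sqrt{\beta_h}}.$$
*Let $E$ be an event, determined by the transcript up to the end of $I$, on which*
$$\frac{|I|V_k^2}{2\alpha_\tau}+2\gamma^2N_k\le2^{-7}.\tag{4}$$
*Then $\mathbb P_{\nu'}(E)\ge\mathbb P_\nu(E)-1/8$. The same holds conditionally on any transcript of the rounds before $\tau$.*

*Proof.* For $h\in I$, let $f_h$ and $f_h'$ be the laws of the observation in round $h$ under $\nu$ and $\nu'$, given the earlier transcript and $a_h$. Put $\delta_h=1-\sum_o\sqrt{f_h(o)f_h'(o)}$. For $x\in(0,1)$ and $y\in[0,1]$,
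$$1-\sqrt{xy}-\sqrt{(1-x)(1-y)}=\frac{(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2}2\le\frac{(x-y)^2}{2x(1-x)}.$$
Suppose that $k$ was recommended $N$ times in $I$ before round $h$. The two trust levels are then $\alpha_h/(h+1)$ and $(\alpha_h+N)/(h+1)$. The reward laws differ only when $a_h=k$ and $\chi_h=1$. Applying the last display to the compliance bit and to the reward gives
$$\delta_h\le\frac{N^2}{2\alpha_h\beta_h}+2\gamma^2\,\mathbb 1\{a_h=k\}.$$
By monotonicity, $\alpha_h\ge\alpha_\tau$ and $N/\sqrt{\beta_h}\le V_k$. Hence $\sum_{h\in I}\delta_h\le\lambda:=2^{-7}$ on $E$.

Define a third law $\widetilde{\mathbb P}$ on transcripts, with the same policy and the same rounds before $I$. In round $h\in I$ it uses $f'_h$ if $\delta_\tau+\dots+\delta_h\le\lambda$, and $f_h$ otherwise. Then $\widetilde{\mathbb P}(E)=\mathbb P_{\nu'}(E)$. Let $\tilde\delta_h$ equal $\delta_h$ in the first case and $0$ in the second, so that $\sum_h\tilde\delta_h\le\lambda$ on every transcript $\omega$. Summing out the rounds from last to first yields
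$$\sum_\omega\sqrt{\mathbb P_\nu(\omega)\widetilde{\mathbb P}(\omega)}\ \prod_{h\in I}\big(1-\tilde\delta_h(\omega)\big)^{-1}=1.$$
Since $\prod_h(1-\tilde\delta_h)\ge1-\lambda$, we get $\sum_\omega\sqrt{\mathbb P_\nu(\omega)\widetilde{\mathbb P}(\omega)}\ge1-\lambda$. By the Cauchy–Schwarz inequality, the total variation distance between the two laws is at most $\sqrt{1-(1-\lambda)^2}\le\sqrt{2\lambda}=1/8$. The argument is unchanged if the transcript before $\tau$ is fixed. ∎

**Step 1: construction.** Start from the stationary instance in which arms $1,\dots,K-1$ have mean $1/2$ and the trust set is $\{1\}$. Call $2,\dots,K-1$ the *candidates*. Set
$$J=\big\lceil2^{10}(B/K^2)^{1/3}\big\rceil,\qquad w=\Big\lfloor\frac H{8J}\Big\rfloor,\qquad\gamma^2=2^{-20}\frac{JK}B.$$
The assumptions on $B$ give $2q\le J\le2^{11}(B/K^2)^{1/3}$ and $8J\le H$. Hence $w\ge H/(16J)$ and $\gamma\le1/2$. Place $J$ disjoint windows of length $w$ in $(H/4,H/2]$.

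We scan the windows in order, modifying the instance as we go. Let $\nu$ be the current instance when a window is reached. Call the window *watched* if
$$\mathbb E_\nu\Big[\sum_kN_k\Big]>\frac{32B}J\qquad\text{or}\qquad\mathbb E_\nu\Big[\sum_kV_k\Big]>\frac{24\sqrt B}J,$$
where the sums run over candidates. A watched window is left unchanged. In an unwatched window, since $K-2\ge K/3$, some candidate $k$ satisfies
$$\mathbb E_\nu\Big[\frac{N_k}{32B}+\frac{V_k}{24\sqrt B}\Big]\le\frac6{JK}.\tag{5}$$
We *plant* this arm: during the window it is trusted and has mean $1/2+\gamma$. The scan stops at the $q$-th planting, which is kept in force until round $H$.

Every instance built in this way satisfies Assumption 1. Before the $q$-th planting, the current instance lies in $\Pi_{2q-2}$, so (3) gives $\mathbb E_\nu[\beta_{h_1}]\le8B$. After it, the instance lies in $\Pi_{2q-1}$. A planting does not affect the law of earlier rounds.

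**Step 2: the scan makes $q$ plantings.** Suppose it does not, and let $\nu$ be the final instance. Every recommendation of a candidate in a watched window increases $\beta$ by one. Summing over watched windows and candidates, we have on every path
$$\sum N_k\le\beta_{h_1},\qquad\sum V_k\le\sum_{b=1}^{\beta_{h_1}}b^{-1/2}\le2\sqrt{\beta_{h_1}}.$$
The expectations are at most $8B$ and $6\sqrt B$. Therefore at most $J/4+J/4$ windows are watched. At least $J/2\ge q$ windows were thus planted, a contradiction.

**Step 3: each planting is costly.** Consider a planted window starting at $\tau$. Let $\nu$ and $\nu'$ be the instances just before and just after the planting. Define
$$E=\Big\{N_k\le\frac{2^{11}B}{JK},\quad V_k\le\frac{2^{11}\sqrt B}{JK},\quad\beta_\tau\le\frac H8\Big\}.$$
By (5) and Markov's inequality, the first two conditions hold together with $\mathbb P_\nu$-probability at least $7/8$. The third fails with probability at most $64B/H\le1/8$. Thus $\mathbb P_\nu(E)\ge3/4$.

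On $E$ we have $\alpha_\tau=\tau+1-\beta_\tau\ge H/8$, so the left side of (4) is at most
$$\frac{2^{21}B}{J^3K^2}+2^{-8}\le2^{-7}.$$
Lemma 1 gives $\mathbb P_{\nu'}(E)\ge5/8$. Since $B\le2^{-15}H$, we also have $N_k\le w/2$ on $E$. Under $\nu'$, each round of the window with $a_h\ne k$ costs at least $\gamma$. The expected regret in the window is therefore at least
$$\frac5{16}\gamma w\gtrsim H\sqrt{\frac K{BJ}}\gtrsim K^{5/6}HB^{-2/3}.$$
Later plantings leave this quantity unchanged. Summing over the $q$ planted windows proves the theorem. ∎

## Appendix B. Proof of Theorem 2

Let arms $1,\dots,K-1$ have mean $1/2$ in all rounds, and put $D=H\wedge KS^{3/2}\sqrt H$. The first round alone costs at least $1/4$, so we may assume $H\ge2^{24}$. We may also assume $S\le H^{1/3}$, because replacing a larger $S$ by $\lfloor H^{1/3}\rfloor$ leaves $D=H$ unchanged. Then $D\ge S^{3/2}\sqrt H$, and $\theta:=2^{-7}D^{2/3}/S$ satisfies
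$$\theta\ge2,\qquad\theta^3\le2^{-21}K^2H.\tag{6}$$

Place $S$ adjacent windows of length $w=\lfloor H/(8S)\rfloor\ge H/(16S)$ in $(H/4,H/2]$. Draw $k_1,\dots,k_S$ independently and uniformly from $[K-1]$. The trust set is $\{1\}$ before the first window, $\{k_j\}$ in window $j$, and $\{k_S\}$ afterwards. Every realization lies in $\Pi_S^\circ$.

Let $Y_0$ be the value of $\beta^{2/3}$ in the first round of window $1$, and let $Y_j$ be its value in the round following window $j$. We claim that, conditionally on $k_1,\dots,k_{j-1}$ and on the transcript before window $j$,
$$\mathbb P\big(Y_j\ge Y_{j-1}+\theta/2\big)\ge1/8\qquad\text{whenever }Y_{j-1}\le S\theta.\tag{7}$$

**Proof of (7).** Write $y=Y_{j-1}$ and $b=y^{3/2}$, and set $n=\lceil(y+\theta)^{3/2}-b\rceil$. The mean value theorem and $\theta\ge2$ give $n\le2\theta\sqrt{y+\theta}$. Consequently,
$$n^3\le8\theta^3(b+n),\qquad n\le(2S\theta)^{3/2}/S=2^{-9}D/S\le w.\tag{8}$$
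Let $I$ consist of the first $n$ rounds of window $j$, starting at $\tau$. Since $b\le(S\theta)^{3/2}\le H/8$, we have $\alpha_\tau\ge H/8$.

Take as reference the instance $\nu$ whose trust set is empty during $I$. Under $\nu$, the distrust increases in every round of $I$, so
$$\sum_{k<K}V_k\le\sum_{i=0}^{n-1}\frac1{\sqrt{b+i}}\le\frac{2n}{\sqrt{b+n-1}}\le\frac{3n}{\sqrt{b+n}}.$$
Define
$$E_k=\Big\{N_k\le\frac n2,\quad V_k\le\frac{18n}{K\sqrt{b+n}}\Big\}.$$
On each transcript, at most one of the $K-1\ge2$ arms violates the first condition. Since $18/K\ge12/(K-1)$, at most a quarter of them violate the second. The average of $\mathbb P_\nu(E_k)$ over $k<K$ is therefore at least $1/4$.

On $E_k$, by (6) and (8),
$$\frac{nV_k^2}{2\alpha_\tau}\le\frac{1296\,n^3}{K^2H(b+n)}\le\frac{10368}{2^{21}}\le2^{-7}.$$
Apply Lemma 1 with $\gamma=0$ and average over $k_j$. This shows that $N_{k_j}\le n/2$ with probability at least $1/8$. In that case the true distrust grows by at least $n/2$, and concavity gives
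$$Y_j\ge(b+n/2)^{2/3}\ge\tfrac12b^{2/3}+\tfrac12(b+n)^{2/3}\ge y+\theta/2.$$
This proves (7).

**Conclusion.** Let $\xi=\mathbb P(Y_S\le S\theta)$. Since $Y_j$ is nondecreasing, (7) gives $\mathbb E[Y_S]\ge\xi S\theta/16$. Also $\mathbb E[Y_S]\ge(1-\xi)S\theta$. Together these imply $\mathbb E[Y_S]\ge S\theta/17$. By Jensen's inequality,
$$\mathbb E[\beta_{h_1}]\ge(\mathbb E[Y_S])^{3/2}\gtrsim D.$$
By (3), some realization of $(k_1,\dots,k_S)$ has regret $\gtrsim D$. ∎

## Appendix C. Proof of Theorem 3

**Step 1: deterministic facts.** Condition (1) implies $H\ge K^2$, $B\ge K$ and $B^2\ge K^2S^3HL^4$. Substituting into the definitions gives
$$\rho U\ge16K^2S^2L^3,\qquad SUL\le3200B,\qquad\Gamma\ge16K,\qquad\Gamma\ge HL/\bar B.\tag{9}$$
Every block length $n$ lies in $[\Gamma,W]$. Also $\Gamma^3/W\ge(\rho U)^2/(16K^2)\ge1$, so rounding costs at most a factor of two:
$$m(n)\le2(\Gamma^3/n)^{1/2},\qquad Km(n)\le2U^{3/2}n^{-1/2}.\tag{10}$$

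For a round $h$ that belongs to a block, let $p_h$ be the distribution of that block. For an interval $I$ inside an epoch, let $M_I(a)$ be the sum of $p_h(a)$ over the block rounds of $I$. Let $N_I(a)$ be the number of these rounds with $a_h=a$.

Every $(p,n)$-block has $np(a)\ge2$ for all $a$. Indeed, either $p$ is uniform and $n\ge\Gamma$, or $p(a)\ge\rho/(2K)$ and $n\ge U$. The interval $I$ meets at most two blocks only partially. Hence (2) yields
$$M_I(a)/2-4\le N_I(a)\le2M_I(a)+4.\tag{11}$$

**Lemma 2.** *The first $x$ rounds of an epoch contain at most $48U+3\rho x$ risky rounds.*

*Proof.* Stage 1 has $U$ rounds. By (10), a probe of Stage 2 has at most $7|\mathcal G|^{2/3}\Gamma$ rounds. Each such probe multiplies $|\mathcal G|$ by at most $2/3$, so Stage 2 has at most $30U$ rounds. The bursts of Stage 3 total at most $Km(U)\le2U$.

In Stage 4, a period with $n_j=2^iS^2U$ has at most $2U2^{-i/2}/S$ burst rounds. Each $i$ is used at most $S+1$ times, so the periods with $n_j<W$ contribute at most $14U$. A period with $n_j=W$ has at most $2\rho W$ burst rounds, all after its first $2W$ rounds. These periods contribute at most $\rho x$.

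Finally, in Stages 3 and 4 each arm outside the working set has mass at most $\rho/K$. By (11), such arms account for at most $2\rho x+8K\le2\rho x+U$ block rounds. ∎

**Step 2: concentration.** Let $\mathcal E$ be the event that, for all intervals $I\subseteq[H]$ and all arms $a$,
$$\Big|\sum_{h\in I}(Z_h-\beta_h)\mathbb 1\{\beta_h\le\bar B\}\Big|\le2\sqrt{|I|H\bar BL}+2HL,\tag{12}$$
$$\Big|\sum_{h\in I}\chi_h\mathbb 1\{a_h=a\}\big(R_h(a)-r_h(a)\big)\Big|\le\sqrt{c_I(a)L},\tag{13}$$
$$c_I(a)\ge\frac12\sum_{h\in I}t_h\mathbb 1\{a_h=a\}-L.\tag{14}$$

For (12), we use the inequality of Freedman (1975). If martingale differences are bounded by $b$ and have total conditional variance at most $\sigma^2$, then their sum exceeds $\sqrt{2\sigma^2L}+2bL/3$ in absolute value with probability at most $2\exp(-L)$. Here $b=2H$ and $\sigma^2=2|I|H\bar B$.

For (13), apply the Azuma–Hoeffding inequality to the first $c$ accepted recommendations of $a$ from a given starting round. Each choice of arm, starting round and $c$ fails with probability at most $2\exp(-2L)$.

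For (14), note that $\mathbb E[\exp(t/2-\chi)]\le1$ when $\chi\sim\mathsf{Bern}(t)$. Markov's inequality for the resulting supermartingale gives failure probability at most $\exp(-L)$.

A union bound with $K\le H$ gives $\mathbb P(\mathcal E^{\mathsf c})\le5/H$. We work on $\mathcal E$ from now on.

**Lemma 3.** *Suppose that $\beta_h\le\bar B$. Any $\mathsf{Probe}(\mathcal C,p,n)$ completed by round $h$, during which the trust set is constantly $\mathcal T$, returns $|\mathcal C\setminus\mathcal T|$. Moreover, $\beta_{i+1}-2U\le\bar Z_i\le\beta_{i+1}+U$ for $U\le i\le h$.*

*Proof.* Consider an interval of length $n\ge\Gamma$ within $[h]$. By (12) and (9), the averages of $Z$ and of $\beta$ over it differ by at most $4\sqrt{H\bar BL/n}\le m(n)/16$.

Let $z$ be the number of untrusted recommendations in one block of the probe. At corresponding positions, $\beta$ is larger by exactly $z$ in the second block than in the first. It is larger by exactly $z+m(n)|\mathcal C\setminus\mathcal T|$ in the third block than in the second. The statistic of the probe is thus within $1/4$ of $|\mathcal C\setminus\mathcal T|$.

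For the last claim, take $n=U$. We have $m(U)\le U$, and the average of $\beta$ over rounds $i-U+1,\dots,i$ lies in $[\beta_{i+1}-U,\beta_{i+1}]$. ∎

**Step 3: distrust stays within budget.**

**Lemma 4.** *There are at most $S+2$ epochs, and $\beta_{h+1}\le159SU+3\rho h\le\bar B$ for all $h\le H$. If the instance is constant throughout an epoch that reaches Stage 4, then $\widehat{\mathcal T}$ equals its trust set.*

*Proof.* We use induction on $h$, starting from $\beta_1=1$. Assume $\beta_h\le\bar B$, so that Lemma 3 applies up to round $h$. Put $X_i=\beta_{i+1}-Q_i$. Then $X_0=1$ and $X_i\le X_{i-1}+1$.

First, we show by induction on $i$ that
$$X_i\le(4e+3)U\quad\text{for every round } i\le h \text{ of epoch } e.\tag{15}$$
This is clear if $i\le U$. If round $i$ opens epoch $e\ge2$, then $X_i\le(4e-1)U+1$. In the remaining case, round $i-1\ge U$ lies in epoch $e$ and did not trigger (A2). Lemma 3 then gives $X_{i-1}\le(4e+2)U$, and (15) follows.

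Next, suppose that the instance is constant from the start of epoch $e$ through one of its rounds $i\le h$. We show that no alarm sounds at $i$.

- By (13), the true means lie in $[\ell(a),u(a)]$, so (A1) is silent.
- The set $\mathcal G$ initially contains all optimal arms, and hence a trusted arm. All completed probes are exact, so $\mathcal G$ keeps a trusted arm. Once they are defined, $a_0$ is trusted and $\widehat{\mathcal T}$ is the trust set. Thus (A3) is silent.
- Every safe round of the epoch recommends a trusted arm, so $X$ has not increased since the epoch began. By (15), or by $X_0=1$ when $e=1$, we get $X_i\le(4e-1)U$. Lemma 3 shows that (A2) is silent.

Each epoch ended by an alarm therefore contains a change after its first round. Counting the forced restart, rounds $1,\dots,h$ meet at most $S+2$ epochs. Lemma 2 and (15) give
$$\beta_{h+1}=Q_h+X_h\le52(S+2)U+3U+3\rho h\le159SU+3\rho h.$$
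By (9), this is at most $\bar B$, which completes the induction. ∎

A refusal costs at most one, so
$$\mathsf{Reg}(\pi,\nu)\le\mathbb E\Big[\sum_h\big(r_h^\star-r_h(a_h)\big)\Big]+\mathbb E\Big[\sum_h\frac{\beta_h}{h+1}\Big].\tag{16}$$
The event $\mathcal E^{\mathsf c}$ contributes $O(1)$. On $\mathcal E$, the second sum is $\lesssim SUL+\rho H\lesssim B$.

In the first sum, charge one to each of the first $H_0$ rounds, to the last round of each epoch, and to each round in Stage 1, Stage 2 or a burst. By Lemmas 2 and 4, these charges total $O(B)$.

Now take the epochs that start after $H_0$, and delete their last rounds. Cut Stage 3 and Stage 4 of each such epoch at the changes, and call the resulting intervals *pieces*. There are at most $2(S+2)+S\le7S$ pieces. It remains to bound the contribution of their block rounds.

**Step 4: one mean vector for each epoch.** Fix such a shortened epoch. The intervals $[\ell(a),u(a)]$ only shrink, and they are nonempty after each of its rounds. We can therefore choose $\tilde r(a)$ lying in all of them.

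Let $I$ be an interval in the shortened epoch. Lemma 4 gives $t_h\ge1/2$ for $h>H_0$. By (11) and (14), $c_I(a)\ge M_I(a)/8-2L$, which is at least $M_I(a)/16$ when $M_I(a)\ge64L$. Hence, from the end of $I$ onward,
$$u(a)-\ell(a)\le8\sqrt{L/M_I(a)}.\tag{17}$$
If the means equal $r$ throughout $I$, then both $r(a)$ and $\tilde r(a)$ lie within $\sqrt{L/c_I(a)}$ of $\hat r_I(a)$. In that case,
$$|r(a)-\tilde r(a)|\le8\sqrt{L/M_I(a)}.\tag{18}$$
Both bounds are trivial when $M_I(a)<64L$.

By (17), all widths are at most $\eta:=8\sqrt{KL/U}$ after Stage 1. Since $a_0$ passed the screening,
$$\max_a\tilde r(a)\le\tilde r(a_0)+2\eta.\tag{19}$$
We also record a consequence of the first inequality in (9). For $0\le x\le16KS^2U$,
$$\sqrt{xKL/\rho}\le U,\qquad x\eta\le8\sqrt{\rho xU}\le4(\rho x+U).\tag{20}$$

Consider Stage 3 or Stage 4, with working set $\mathcal A\ni a_0$. Put $v=\max_{a\in\mathcal A}\tilde r(a)$ and $d(a)=v-\tilde r(a)$. For $a\in\mathcal A$ we always have $g(a)\le d(a)$, and hence
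$$p_h(a)\ge\frac{\rho}{K(\rho+d(a))}.\tag{21}$$

Let $I$ be a piece of this stage, with $n$ block rounds, means $r$ and optimal mean $r^\star$. By (11), its block rounds contribute at most $4K+2\sum_aM_I(a)(r^\star-r(a))$ to the first sum of (16). We decompose
$$\sum_aM_I(a)\big(r^\star-r(a)\big)=\underbrace{\sum_aM_I(a)\big(\tilde r(a)-r(a)\big)}_{\mathsf{err}_I}+\underbrace{\sum_aM_I(a)d(a)}_{\mathsf{gap}_I}+\underbrace{n(r^\star-v)}_{\mathsf{miss}_I}.$$

**Step 5: bounding the three terms.**

*The term $\mathsf{err}_I$.* By (18), the Cauchy–Schwarz inequality and (9),
$$\mathsf{err}_I\le8\sqrt{KLn}\lesssim\rho n+U.$$

*The term $\mathsf{gap}_I$.* We bound its sum over all pieces of a stage with $x$ block rounds. In Stage 3, $d(a_0)=0$ and the other arms have total mass at most $\rho$. The sum is therefore at most $\rho x$.

In Stage 4, let $a^\circ\in\mathcal A$ attain $v$. Let $\varepsilon(a)=u(a)-\ell(a)$ be the width at the start of a period. Then
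$$d(a)\le g(a)+\varepsilon(a)+\varepsilon(a^\circ)\ \text{ for }a\in\mathcal A,\qquad d(a)\le g(a)\ \text{ for }a\notin\mathcal A,\qquad\sum_ap_h(a)g(a)\le\rho.$$
In period $0$, this gives $\sum_ap_h(a)d(a)\le\rho+2\eta$. That period has at most $6S^2U$ block rounds, so by (20) it contributes $O(\rho x+U)$.

For a period $j\ge1$, let $x_j=6\sum_{i<j}n_i$ and $\kappa_j=KL/(\rho x_j)$. Apply (17) and (21) to the union of the earlier periods. For $a\in\mathcal A$,
$$\varepsilon(a)\le8\sqrt{\kappa_j(\rho+d(a))}\le\frac{\rho+d(a)}2+32\kappa_j.$$
Hence $d(a)\le2g(a)+2\rho+128\kappa_j$ for every arm, and $\sum_ap_h(a)d(a)\le4\rho+128\kappa_j$.

Since $n_j\le2n_{j-1}$, we have $6n_j/x_j\le2$, and so $6n_j/x_j\le2\log(x_{j+1}/x_j)$. Over the periods that start, these ratios sum to at most $2\log(3H)\le2L$. Therefore, in either stage,
$$\sum_I\mathsf{gap}_I\lesssim\rho x+U+KL^2/\rho\lesssim\rho x+U.$$

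*The term $\mathsf{miss}_I$.* Suppose first that $\mathcal A$ contains an arm $a^\star$ that is optimal on $I$. By (18) and (21),
$$\mathsf{miss}_I\le8\sqrt{\frac{nKL(\rho+d(a^\star))}\rho}-n\,d(a^\star)\le\rho n+\frac{16KL}\rho\le\rho n+U.$$

Otherwise, let $a^\star$ be any optimal arm. Then $M_I(a^\star)\ge n\rho/(2K)$, so (18) and (19) give
$$\mathsf{miss}_I\le12\sqrt{nKL/\rho}+2n\eta.\tag{22}$$
In Stage 3 we have $n\le3KU$, and (20) bounds this by $O(\rho n+U)$.

The remaining pieces are those of Stage 4 on which $\widehat{\mathcal T}$ contains no optimal arm. Call them *bad*. By Assumption 1, the trust set of a bad piece differs from $\widehat{\mathcal T}$. If a bad piece contained a whole period, both probes would be exact and (A3) would end the epoch in that period's last round. This is impossible, because last rounds were deleted. A bad piece thus meets at most two periods, so $n\le12W$. Using $W/U\le2/\rho$ and $W\asymp K^{2/3}H(L/B)^{1/3}$ in (22), we obtain
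$$\mathsf{miss}_I\lesssim\sqrt{KWL/\rho}\asymp K^{5/6}H(L/B)^{2/3}.\tag{23}$$

**Step 6: combining the bounds.** Apart from (23), all terms sum to $O(\rho H+SU)=O(B)$. By Lemma 4, bad pieces occur only in epochs during which the instance is not constant. An epoch with $s'\ge1$ internal changes has at most $s'+1\le2s'$ pieces in Stage 4. There are thus at most $2s$ bad pieces, which proves the main bound.

If the trust set never changes, every probe is exact by Lemma 3. Then $\widehat{\mathcal T}$ contains the trust set, and no piece is bad.

If the reward law never changes, consider an epoch with a bad piece. Its set $\widehat{\mathcal T}$ contains no optimal arm, so it differs from $\mathcal T_h$ for every $h$. Each period that passes its audit must then contain a change. Stage 4 therefore ends within periods $0,\dots,S$, all of which have $n_j\le S^2U$. Every bad piece has $n\le12S^2U$, and (20) bounds (22) by $O(\rho n+U)$.

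In both special cases the regret is $O(B)$. ∎

## Appendix D. Proof of Theorem 4

**Upper bounds.** For $\Pi_S$, take $B=F_1L^2+F_2L^{2/5}$. If $B>H$, use the trivial bound $H$. Otherwise (1) holds. Since $F_2^{5/3}=SK^{5/6}H$, we have $SK^{5/6}H(L/B)^{2/3}\le B$, so Theorem 3 gives regret $O(B)$. For $\Pi_S^\circ$, take $B=F_1L^2$ and use the last sentence of Theorem 3.

**Lower bounds.** Theorem 2 gives the bound $H\wedge F_1$ for both classes. This suffices when $H\le K^5S^9$, because then $F_2\le F_1$. It also suffices when $H\le2^{50}$, after adjusting the constant.

In the remaining case, put $q=\lceil S/2\rceil$, so that $2q-1\le S$. From $H>K^5S^9$ and $H>2^{50}$ we get
$$K^2q^3\le F_2\le H^{7/10}\le2^{-15}H.$$
Either a policy has regret greater than $F_2$ on some instance of $\Pi_{2q-2}$, or Theorem 1 applies with $B=F_2$. In the second case, its regret on some instance of $\Pi_S$ is $\gtrsim qK^{5/6}HF_2^{-2/3}\ge F_2/2$. Together with Theorem 2, this proves the claim. ∎
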